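\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\PP}{\mathsf P}
\newcommand{\CC}{\mathfrak C}
\newcommand{\cc}{\mathfrak c}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Uniqueness of Optimal Transport between Random Measures with Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\lambda$ and $\mu$ be random measures on a Riemannian manifold, equivariant under a cocompact group $G$ and with finite optimal mean transportation cost. Huesmann proved that the optimal coupling is unique if $\lambda$ is absolutely continuous. We allow $\lambda$ to have atoms and ask only that the position of each atom has a density given everything else. The masses are arbitrary and no independence or mixing is assumed. We prove that all optimal couplings agree outside a single bi-infinite path of atoms. This path can occur. It is absent, so that the optimal coupling is unique, whenever $G$ is non-amenable. For every $G$, it is also absent for point processes with a weak form of deletion tolerance, which include Gibbs and Cox processes.
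\end{abstract}
\maketitle

\section{Introduction and Statement of Main Results}

Consider a complete, connected, non-compact Riemannian manifold $(M,d,m)$ and a group $G$ of isometries whose action is free, properly discontinuous and cocompact. Fix a bounded Borel fundamental region $B_0$ and normalize $m(B_0)=1$. Let $G$ also act on a probability space by measure preserving maps $\theta_g$. A random measure $\lambda$ is \emph{equivariant} if $\lambda^{\theta_g\omega}=g_*\lambda^\omega$, and we use the word in the same way for other random objects.

We are given a pair $\xi=(\lambda,\mu)$ of equivariant random Radon measures with $\EE\lambda(B_0)=\EE\mu(B_0)\in(0,\infty)$. The cost is $c(x,y)=\vartheta(d(x,y))$, where $\vartheta$ is continuous, strictly increasing and unbounded, and $\vartheta(0)=0$. An equivariant coupling $q$ of $\lambda$ and $\mu$ is \emph{optimal} if it minimizes
$$\CC(q)=\EE\int_{M\times B_0}c\,dq .$$
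Throughout, the infimum $\cc$ of $\CC$ is assumed to be finite. Couplings may use additional randomness. A random object which is a function of $\xi$ alone is called a \emph{factor}.

Huesmann \cite{Hue}, extending his work with Sturm \cite{HS}, proved that for $\lambda\ll m$ the optimal coupling is unique and induced by a map. The reason is that cyclical monotonicity forces every optimal coupling, and hence the average of any two, onto a graph. This argument fails when both measures have atoms. Two couplings can then differ along infinite paths, which cyclical monotonicity does not see. We treat this situation by imposing absolute continuity on the law of the atoms.

\begin{definition}\label{def:ac}
For $x\in M$ put $\xi-x=(\lambda-\lambda(\{x\})\delta_x,\mu)$. The reduced Campbell measure $C^!$ is given by
$$\int F\,dC^!=\EE\int F\big(x,\lambda(\{x\}),\xi-x\big)\,\lambda(dx).$$
We call $\lambda$ \emph{conditionally absolutely continuous} if $C^!\ll m\otimes Q$ for some probability measure $Q$.
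\end{definition}

For $\lambda$ without atoms this says exactly that $\lambda\ll m$ almost surely. In general, it says that the diffuse part of $\lambda$ is absolutely continuous and that each atom has a density given its mass, the rest of $\lambda$, and $\mu$. Examples are collected in section \ref{s:ex}. We make two standing assumptions on the cost.
\begin{itemize}
\item[(C1)] If $\lambda$ has a diffuse part, we assume as in \cite{Hue} that between compactly supported probability measures, the first of them absolutely continuous, the optimal coupling is unique and induced by a map.
\item[(C2)] If $\lambda$ has atoms, we assume that $\vartheta\in C^1(0,\infty)$ and $0<\vartheta'(r)\le C(r^{\alpha-1}+\vartheta(r))$ for some $\alpha\in(0,1]$. If $\dim M=1$, we also assume that $\vartheta'$ is injective.
\end{itemize}
Condition (C2) admits $\log(1+r)$, $e^r-1$ and all powers $r^p$, $p>0$, except $p=1$ in dimension one. Our main result describes all the non-uniqueness that can occur.

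\begin{theorem}\label{thm:line}
Let $\lambda$ be conditionally absolutely continuous. There is a factor $\ell\subset M\times M$, which almost surely is either empty or the edge set of one bi-infinite simple path alternating between atoms of $\lambda$ and of $\mu$, such that any two optimal couplings agree outside $\ell$.

The optimal coupling is unique if and only if $\ell=\emptyset$ almost surely. In that case it is a factor. It is then induced by a map if $\lambda$ has no atoms, and also if $\lambda$ is a simple point process and $\mu$ is a point process.
\end{theorem}

Thus, in any dimension, the only freedom left is one real number, the flow along $\ell$. If $\lambda$ has no atoms, then $\ell$ is empty and we recover the theorem of \cite{Hue}. It is also empty if $\mu$ has no atoms. Example \ref{ex:line} shows that $\ell$ cannot be dropped from the statement. However, there is a geometric obstruction to its existence.

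\begin{theorem}\label{thm:nonam}
If $G$ is non-amenable and $\lambda$ is conditionally absolutely continuous, then the optimal coupling is unique.
\end{theorem}

This applies, for instance, to hyperbolic spaces. There is also a probabilistic obstruction. Let $\lambda$ be a simple point process, so that the mass coordinate of $C^!$ can be omitted, and let $\PP$ be the law of $\xi$. Let $\varrho$ be the density of $C^!$ with respect to $m\otimes\PP$, with $\varrho=\infty$ on a null set carrying the singular part. We call a point $u$ of $\lambda$ \emph{deletable} if $\varrho(u,\xi-u)<\infty$. This is a pointwise variant of the deletion tolerance studied in \cite{HSoo}.

\begin{theorem}\label{thm:del}
Let $G$ be arbitrary, let $\mu$ be a point process, and let $\lambda$ be a conditionally absolutely continuous simple point process which almost surely has a deletable point. Then the optimal coupling is unique, it is a factor, and it is induced by a map. If $\mu$ is simple, it is a perfect matching.
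\end{theorem}

The idea behind Theorem \ref{thm:line} is as follows. We move a sparse set of atoms, of density $t$, without changing the law of $\xi$. Along a path on which optimal couplings differ, the dual potential has to follow the resulting noise. At a typical place where two such paths come close, the difference of their potentials hardly changes, simply because it is a measurable function of $\xi$. Gluing the paths at such places gives a graph with more edges than vertices on which independent noise is almost a gradient. A dimension count shows that this is impossible.
\medskip

In $\R^d$, Huesmann and M\"uller \cite{HM} use optimal couplings to construct allocations when $\lambda$ charges no small sets, which still excludes atoms. For general random measures, the value $\cc$ is identified with limits of finite problems in \cite{HW}. Invariant matchings of finite cost are constructed, among other places, in \cite{LY,SY}. Uniqueness for two independent Poisson processes in $\R^d$, which is one instance of Theorem \ref{thm:del}, was conjectured in the first arXiv version of \cite{Hue}. Holroyd, Janson and W\"astlund \cite{HJW} prove uniqueness of minimal Poisson matchings on the line for exponents below one, and exclude ties along finite cycles in all dimensions.

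The closest results in spirit concern matchings in graphs with independent weights. Uniqueness is known on certain random trees \cite{Ald,ELMP}. For monomer--dimer ground states it was studied on $\Z^d$ by Krishnan and Ray \cite{KR}, who adapt the method of Newman and Stein to the bi-infinite paths along which two ground states differ, and it was proved on unimodular bipartite graphs by Kang and Liu \cite{KL}. In our problem all mass must be transported, and the weights are dependent even for Poisson points. We borrow the averaging argument from \cite{HS,Hue}, a constrained random walk from Lovett and Meka \cite{LM}, and a property of assignment problems from Demange and Leonard \cite{Dem,Leo}.

\subsection{Outline}
Section \ref{s:setup} provides dual potentials and reduces the problem to a forest on the atoms. Section \ref{s:res} contains the technical lemmas on resampling. Theorems \ref{thm:line} and \ref{thm:nonam} are proved in section \ref{s:u}, and Theorem \ref{thm:del} in section \ref{s:del}. Section \ref{s:ex} gives examples.

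\section{Set-up}\label{s:setup}

\subsection{Conventions}
From now on $\lambda$ is conditionally absolutely continuous. Atoms of $\lambda$ are called \emph{red} and atoms of $\mu$ \emph{blue}. For red $x$ we write $q_x=q(\{x\}\times\cdot)$. Definition \ref{def:ac} has the following consequence.
\begin{equation}\label{generic}
\parbox{0.8\textwidth}{If $N(\cdot)$ measurably assigns an $m$-null set to each pair of measures, then almost surely no red $x$ lies in $N(\xi-x)$.}
\end{equation}

All probability spaces are standard and carry a measure preserving action of $G$. Two extensions of a space can be \emph{glued}, that is, realized conditionally independently given that space. If $q$ is an equivariant coupling, then $\EE[q\mid\xi]$ is a factor coupling with the same cost. Hence $\cc$ depends only on $\PP$.

Let $V$ be a countable equivariant family of objects, each attached equivariantly to a point of $M$, and let $w$ be an equivariant weight on $V$. The \emph{intensity} $\av{w}_V$ is the expected total weight attached to $B_0$. We put $\av V=\av 1_V$ and omit the index when it is clear. The mass transport principle \cite{Hue,AL} says that redistributing weight equivariantly preserves its intensity.

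Let $\Xi$ be the Polish space of pairs of Radon measures on $M$ with the vague topology. We use a metric in which pairs that agree on a large ball are uniformly close. Two standard facts will be used repeatedly.

\begin{lemma}\label{lusin}
Let $f$ be a Borel map from a Polish metric space to a separable metric space. Let $V_k,V_k'$ be random elements, defined on events $\mathcal E_k$, whose laws on $\mathcal E_k$ are bounded by one finite measure. If $1_{\mathcal E_k}\operatorname{dist}(V_k,V'_k)\to0$ in probability, then so does $1_{\mathcal E_k}\operatorname{dist}(f(V_k),f(V'_k))$.
\end{lemma}
\begin{proof}
By Lusin's theorem, $f$ is uniformly continuous on a compact set whose complement has arbitrarily small measure.
\end{proof}

\begin{lemma}\label{komlos}
Let $f_n$ be real measurable functions on a $\sigma$-finite space, with $(f_n^+)$ bounded pointwise or in $L^1$. Then there are $\tilde f_n\in\operatorname{conv}(f_n,f_{n+1},\dots)$ which converge almost everywhere in $[-\infty,\infty)$.
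\end{lemma}
\begin{proof}
By \cite[Lemma A1.1]{DS}, nonnegative functions have such convex combinations converging in $[0,\infty]$. Apply this to $f_n^+$ and $f_n^-$ simultaneously. The first limit is finite, by Fatou's lemma in the $L^1$ case.
\end{proof}

\subsection{The cost function}
Assume (C2). By Gronwall's inequality and the bound $|s^\alpha-r^\alpha|\le|s-r|r^{\alpha-1}$, we have for $|s-r|\le1$
\begin{equation}\label{growth}
\vartheta(s)\le C(1+\vartheta(r)),\qquad |\vartheta(s)-\vartheta(r)|\le C|s-r|\big(1+r^{\alpha-1}+\vartheta(r)\big).
\end{equation}

\begin{lemma}\label{twist}
For $y\ne y'$ the function $c(\cdot,y)-c(\cdot,y')$ is $C^1$ with nonzero gradient near $m$-almost every point. In particular, its level sets are $m$-null.
\end{lemma}
\begin{proof}
Discard $y$, $y'$ and their cut loci, a closed null set. If the gradient vanishes at a remaining point $x$, then $\vartheta'(d(x,y))=\vartheta'(d(x,y'))$ and the minimizing geodesics from $x$ to $y$ and to $y'$ start in the same direction. In dimension one this gives $y=y'$. In higher dimension, a minimizing geodesic between $y$ and $y'$ extends as a minimizing geodesic to $x$. It is therefore unique, and $x$ lies on its prolongation, which is a null set.
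\end{proof}

\subsection{Duality}

\begin{proposition}\label{dual}
There is an optimal coupling which is a factor. There are bounded $G$-invariant Borel functions $\varphi_n,\psi_n$ on $M\times\Xi$ with
\begin{gather}
r_n^\xi(x,y):=c(x,y)-\varphi_n(x,\xi)-\psi_n(y,\xi)\ge0,\notag\\
\EE\Big[\int_{B_0}\varphi_n\,d\lambda+\int_{B_0}\psi_n\,d\mu\Big]\ge\cc-2^{-n},\label{value}
\end{gather}
such that almost surely $\psi_n(y,\xi)-\psi_n(y',\xi)$ has a finite limit for all blue $y,y'$. Every optimal coupling almost surely has $c$-cyclically monotone support.
\end{proposition}

By mass transport, \eqref{value} implies that every equivariant coupling $q$ of a pair $\xi$ with law $\PP$ satisfies
\begin{equation}\label{gap}
\EE\int_{M\times B_0}r_n^\xi\,dq\le\CC(q)-\cc+2^{-n}.
\end{equation}

\begin{proof}
The quotient $\mathsf X=(M\times\Xi)/G$ is Polish, being a bundle over the compact manifold $M/G$ with fibre $\Xi$. The measures $\lambda(dx)\PP(d\xi)$ and $\mu(dy)\PP(d\xi)$, restricted to $B_0\times\Xi$, induce measures $\bar\lambda,\bar\mu$ of equal finite mass on $\mathsf X$. In the same way, factor couplings correspond to measures on $(M^2\times\Xi)/G$ whose two projections to $\mathsf X$ are $\bar\lambda$ and $\bar\mu$.

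The map $(M^2\times\Xi)/G\to\mathsf X^2$ has countable fibres. Let $\bar c$ be the infimum of $c$ over the fibre, with $\inf\emptyset=\infty$. Since closed balls are compact and $\vartheta$ is unbounded, finite infima are attained and $\bar c$ is lower semicontinuous. A measurable choice of minimizers shows that $\cc$ is the optimal $\bar c$-cost between $\bar\lambda$ and $\bar\mu$. For a lower semicontinuous cost with values in $[0,\infty]$ on Polish spaces, the optimal cost is attained and equals the supremum of the dual problem over bounded continuous functions \cite[Theorem 5.10(i)]{Vil}. This gives the optimal factor and the functions $\varphi_n,\psi_n$.

If $q$ is optimal, then \eqref{gap} shows that almost surely $r_n^\xi\to0$ $q$-almost everywhere. The set $\{r_n^\xi\to0\}$ is cyclically monotone, and so is its closure. For each blue $y$ this set contains some $(x,y)$, whence
$$\limsup_n\big(\psi_n(y',\xi)-\psi_n(y,\xi)\big)\le c(x,y')-c(x,y).$$
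So the differences are bounded in $n$. By Lemma \ref{komlos} they converge after passing to convex combinations, which preserves the other properties.
\end{proof}

\subsection{Reduction to a forest}
Let $\Gamma(q)$ be the bipartite graph formed by the edges $e=(x,y)$ with $q(e):=q(\{e\})>0$. For $a>0$ let $\Gamma_a(q)$ be formed by those with $q(e)\ge a$. The graph $\Gamma_a(q)$ is locally finite, and its edges and vertices have finite intensity.

\begin{lemma}\label{forest}
Let $q$ and $q'$ be optimal. Almost surely, $q$ transports the diffuse part of $\lambda$ by a map, $\Gamma(q)$ is a forest, and $q-q'$ is concentrated on red--blue pairs.
\end{lemma}
\begin{proof}
Restrict $q$ to the pairs $(x,y)$ in a compact set for which $x$ is not red. The restriction has an absolutely continuous first marginal and is cyclically monotone, hence optimal between its marginals \cite[Theorem 5.10(ii)]{Vil}. By (C1) it is induced by a map. Exhausting $M\times M$ gives the first claim.

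Suppose a cycle of $\Gamma(q)$ passes through a red $x$ with neighbours $y\neq y'$. By cyclical monotonicity, the two perfect matchings of the cycle have equal cost. Thus $c(x,y)-c(x,y')$ lies in a countable set determined by $\xi-x$. This is excluded by Lemma \ref{twist} and \eqref{generic}.

Let $x\ne x'$ be red. If $y,y'$ lie in the support of $q_x\wedge q_{x'}$, then
$$c(x,y)-c(x,y')=c(x',y)-c(x',y').$$
By Lemma \ref{twist}, Fubini's theorem and \eqref{generic}, the pairs $y\ne y'$ solving this equation form a $\mu\otimes\mu$-null set. Hence the diffuse parts of the measures $q_x$ are mutually singular.

Now apply these facts to $(q+q')/2$. The first shows that $q$ and $q'$ agree on the diffuse part of $\lambda$, so that $\sum_xq_x=\sum_xq'_x$. The last then shows that $q_x$ and $q_x'$ have the same diffuse part.
\end{proof}

\section{Resampling the atoms}\label{s:res}

\subsection{Moving one atom}
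Fix $a>0$ and a finite Borel partition $(A_i)_{i\in I_0}$ of $B_0$ into sets of diameter at most one, each contained in a chart. Translating the sets and charts by $G$ gives a partition $(A_i)_{i\in I}$ of $M$. Call $i$ \emph{occupied} if $A_i$ contains exactly one red atom of mass at least $a$, and let $X_i$ be its position. For other $i$, the symbol $X_i$ is a dummy and all terms involving it are zero. Let $\eta$ record $\mu$, the occupied indices, the masses of the $X_i$, and $\lambda$ with all $X_i$ removed. Then $(\eta,(X_i))$ encodes $\xi$.

By Definition \ref{def:ac}, for occupied $i$ the conditional law of $X_i$ given $\eta$ and $(X_j)_{j\ne i}$ has a Lebesgue density $f_i$ in the chart. It vanishes outside $A_i$. Take independent variables $W_i$, uniform in the unit ball of $\R^{\dim M}$, and $U_i$, uniform in $(0,1)$. Put $Z_i=(X_i,W_i,U_i)$ and $z=(\eta,(Z_i)_{i\in I})$. For $\delta>0$ let $\hat\tau_i$ be the Metropolis step
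$$Z_i\mapsto\Big(X_i+\delta W_i,\,-W_i,\,\frac{U_if_i(X_i)}{f_i(X_i+\delta W_i)}\Big)$$
on the event $\hat\cA_i=\{i\text{ occupied},\ U_if_i(X_i)<f_i(X_i+\delta W_i)\}$, and the identity elsewhere. Given the other coordinates, $(X_i,W_i,U_if_i(X_i))$ is uniform on the region under the graph of $f_i$, and $\hat\tau_i$ acts by $(x,w,s)\mapsto(x+\delta w,-w,s)$. Hence $\hat\tau_i$ is a measure preserving involution. By continuity of translations in $L^1$, $\P(i\text{ occupied},\hat\cA_i^c)\to0$ as $\delta\to0$.

A \emph{system of moves} is an equivariant choice of $\hat\tau_i$-invariant events $\cA_i\subset\hat\cA_i$. We let $\tau_i$ equal $\hat\tau_i$ on $\cA_i$ and the identity elsewhere, and write $X_i'=X_i\circ\tau_i$. For a factor coupling $q$ put
$$D_i=\int\big(c(X_i',y)-c(X_i,y)\big)\,q_{X_i}(dy).$$
This is integrable by \eqref{growth} if $q$ has finite cost.

\begin{lemma}\label{moves}
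Let $q$ be an optimal factor coupling and $\epsilon>0$. There are systems of moves, one for each $\delta$, such that $\EE D_i\le\epsilon\delta$ and $\P(i\text{ occupied},\cA_i^c)\to0$ as $\delta\to0$. If $2q$ is a counting measure, we can even achieve $\EE D_i=0$.
\end{lemma}
\begin{proof}
Let $\hat D$ be defined like $D_i$, with $\hat\tau_i$ in place of $\tau_i$. By Fubini's theorem and \eqref{generic}, the function $d(X_i,\cdot)^{\alpha-1}$ is locally $\mu$-integrable, and $c(\cdot,y)$ is differentiable at $X_i$ for $\mu$-almost every $y$. Since $q_{X_i}\le\mu$, \eqref{growth} and dominated convergence give
$$\hat D/\delta\to\gamma\cdot W_i\quad\text{in probability},\qquad \gamma=\int\nabla_xc(X_i,y)\,q_{X_i}(dy).$$
The vector $\gamma$ is a function of $\xi$, so $\gamma\circ\hat\tau_i\to\gamma$ in probability by Lemma \ref{lusin}. As $\hat\tau_i$ preserves the measure and reverses $W_i$ on $\hat\cA_i$, it follows that $(\hat D+\hat D\circ\hat\tau_i)/\delta\to0$ in probability. Take
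$$\cA_i=\hat\cA_i\cap\{\hat D+\hat D\circ\hat\tau_i\le2\epsilon\delta\}.$$
Then $2\EE D_i=\EE[\hat D+\hat D\circ\hat\tau_i;\cA_i]\le2\epsilon\delta$.

If $2q$ is a counting measure, then $q_{X_i}$, coded through an enumeration of the blue atoms, takes countably many values. By Lemma \ref{lusin} it is unchanged by $\hat\tau_i$ with probability tending to one. Let $\cA_i$ be the part of $\hat\cA_i$ where it is unchanged. There $\hat D\circ\hat\tau_i=-\hat D$.
\end{proof}

\subsection{Moving a sparse set of atoms}
The maps $\tau_i$ need not commute, and each may depend on the whole configuration. We can nevertheless apply infinitely many of them in an invariant way.

\begin{lemma}\label{joining}
Fix a system of moves. For every $t>0$ there is a $G$-invariant law of a triple $(z,z^t,S)$, where $S\subset I$, with the following properties.
\begin{itemize}
\item[(i)] The configuration $z^t$ has the same law and the same $\eta$ as $z$. The set $S$ is independent of $z$ and contains each index independently with probability $p_t=(1-e^{-2t})/2$.
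\item[(ii)] $\P(Z_i^t\ne Z_i,\ i\notin S\mid z)\le t^2$.
\item[(iii)] Let $f$ be a measurable map into a Polish space. As $t\to0$, we have $\operatorname{dist}(f(z^t),f(z))\to0$ in probability, and $\operatorname{dist}(f(z^t),f(\tau_iz))\to0$ in probability conditionally on $i\in S$.
\end{itemize}
\end{lemma}
\begin{proof}
Add independent fair signs $(\sigma_i)_{i\in I}$ to $z$. Let $T_i$ be the self-adjoint unitary operator on $L^2$ which applies $\tau_i$ and flips $\sigma_i$. For finite $K\subset I$, the operator $\sum_{i\in K}(T_i-1)$ generates the stationary chain in which each $T_i$, $i\in K$, is applied at the rings of an independent Poisson clock of rate one.

As $K\uparrow I$, the associated forms increase to $\sum_{i\in I}(F,(1-T_i)F)$. This form is finite on the dense set of functions of $\eta$ and finitely many other coordinates. For an increasing sequence of closed nonnegative forms with densely defined limit, the limit is closed and the semigroups converge strongly to its semigroup \cite{Sim}. Here the limit semigroup is Markov, and it commutes with $G$ because its form is invariant. It defines an invariant law of $((z,\sigma),(z^t,\sigma^t))$. Put $S=\{i:\sigma_i^t\ne\sigma_i\}$.

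For measurable maps $F,F'$ into Polish spaces, the laws of $(F(z,\sigma),F'(z^t,\sigma^t))$ converge weakly as $K\uparrow I$. Indeed, their marginals are fixed and integrals of product functions converge. So (i) passes to the limit, as do upper bounds on probabilities of open sets. This gives (ii), since in a finite chain that event requires two rings at $i$.

For (iii), fix $\epsilon>0$. Choose $f_0,f_1$, depending only on $\eta$ and the coordinates in a finite set $K_0\ni i$, which are within $\epsilon$ of $f$ and $f\circ\tau_i$ outside events of probability $\epsilon$. By (i) and (ii), $f_0(z^t)=f_0(z)$ with probability $1-O(t)$. This proves the first assertion.

For the second, consider a finite chain with $K\supset K_0$. Given $i\in S$, with probability $1-O(t)$ the only ring in $K_0$ is a single ring at $i$, at some time $s$. Then
$$f_0(z^t)=f_0(z^s),\qquad f(z^s)=f(\tau_iz^{s-}),\qquad f_1(z^{s-})=f_1(z).$$
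Given the clocks, each of $z,z^{s-},z^s,z^t$ has the stationary law. Hence the conditional probability of $\operatorname{dist}(f(z^t),f(\tau_iz))>4\epsilon$ is at most $4\epsilon+O(t)$, uniformly in $K$.
\end{proof}

Let $\Phi$ be a random continuous function on $A_i$, conditionally independent of $(z^t,S)$ given $z$, with $\EE\sup|\Phi|<\infty$. Then
\begin{equation}\label{expand}
\EE\big|\Phi(X_i^t)-\Phi(X_i)-1_S(i)\big(\Phi(X_i')-\Phi(X_i)\big)\big|=o(t).
\end{equation}
Indeed, the event $\{i\notin S\}$ contributes $O(t^2)$ by (ii). Conditioning on $i\in S$ does not change the law of $(\Phi,z)$, so this event contributes $o(t)$ by (iii) and dominated convergence.

Given an optimal coupling $q$, glue it to $(z,z^t,S)$ over $\xi$. Let $\xi^t=(\lambda^t,\mu)$ be the pair encoded by $z^t$. Replacing each $\delta_{X_i}\otimes q_{X_i}$ by $\delta_{X_i^t}\otimes q_{X_i}$ gives an equivariant coupling $q^t$ of $\xi^t$. By \eqref{growth} we may take $\Phi=\int c(\cdot,y)\,q_{X_i}(dy)$ in \eqref{expand}. This gives
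\begin{equation}\label{carried}
\CC(q^t)=\cc+t\sum_{i\in I_0}\EE D_i+o(t),
\end{equation}
where $D_i$ is computed from the factor $\EE[q\mid\xi]$.

\subsection{Noise is not a gradient}
For a function $f$ on the vertices of an oriented graph, write $\nabla f(e)=f(e^+)-f(e^-)$.

\begin{lemma}\label{noise}
Let $(V,E)$ be an equivariant oriented multigraph of bounded degree with $\av V\le\frac23\av E<\infty$, measurable with respect to a $\sigma$-field $\cF$ preserved by $G$. Let $(\zeta_e)_{e\in E}$ be equivariant, with $\av{|\zeta|}<\infty$. Assume that, given $\cF$, the $\zeta_e$ are independent and symmetric, with $\EE[|\zeta_e|\mid\cF]\ge1$. Then every bounded equivariant random function $f$ on $V$ satisfies
$$\av{|\nabla f-\zeta|}_E\ge\av E/180 .$$
\end{lemma}
\begin{proof}
We construct an almost bounded divergence-free flow which is correlated with $\zeta$, using an infinite version of the walk in \cite{LM}.

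Put $T=1/30$ and $\chi(s)=s1_{|s|\le1}$. Conditionally on all data, attach to the edges independent paths $(w_e(s))_{s\le T}$ with density
$$1+\operatorname{sgn}(\zeta_e)\,\chi(w_e(T))\big/\EE[|\zeta_e|\mid\cF]$$
with respect to Wiener measure. Given only $\cF$, the $w_e$ are independent Brownian motions. Moreover,
\begin{equation}\label{gauss}
\EE[\zeta_e\mid\cF,w]=\chi(w_e(T)),\qquad \EE[|\zeta_e|\mid\cF,w]=\EE[|\zeta_e|\mid\cF].
\end{equation}
Fix $N$ and put $J_0=0$. Given $J_k$, let $F_k=\{e:|J_k(e)|\ge1\}$, and let $\Pi_k$ be the orthogonal projection of $\ell^2(E)$ onto the divergence-free flows vanishing on $F_k$. Set
$$J_{k+1}=J_k+\Pi_k\big(w((k+1)T/N)-w(kT/N)\big).$$
Each coordinate of the increment is a series converging in $L^2$. Conditionally on $\cF$ and the past, it is centred Gaussian with variance at most $T/N$. Hence $J=J_N$ is divergence-free, $\EE[J_k(e)^2\mid\cF]\le T$, and $\av{F_k}\le T\av E$. A coordinate stops moving once it is in $F_k$. So $|J(e)|\le1+O_e$, where $O_e$ is the largest absolute increment at $e$, and $\EE[O_e^4\mid\cF]\le3T^2/N$.

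Let $P$ be the partial isometry in the polar decomposition of $\nabla:\ell^2(V)\to\ell^2(E\setminus F_k)$. On $\ell^2(E\setminus F_k)$ we have $\Pi_k=1-PP^*$. Mass transport with the weights $P(e,v)^2$ gives $\av{PP^*(e,e)}=\av{P^*P(v,v)}\le\av V$. Therefore
$$\av{Jw(T)}=\frac TN\sum_{k<N}\av{\Pi_k(e,e)}\ge T\Big(\frac13-T\Big)\av E .$$
Since $|s-\chi(s)|\le|s|^3$, the Cauchy--Schwarz inequality shows that replacing $w(T)$ by $\chi(w(T))$ changes the left side by at most $\sqrt{15}\,T^2\av E$. By \eqref{gauss},
$$\av{J\zeta}\ge(T/3-5T^2)\av E=\av E/180 .$$
Mass transport gives $\av{J\nabla f}=0$. Consequently
$$\av E/180\le\av{J(\zeta-\nabla f)}\le\av{|\zeta-\nabla f|}+\av{O\,(|\zeta|+2\|f\|_\infty)}.$$
By \eqref{gauss}, the last term tends to zero as $N\to\infty$.
\end{proof}

\section{Uniqueness}\label{s:u}

A \emph{line} of $q$ is a bi-infinite simple path contained in $\Gamma_a(q)$ for some $a>0$. The next proposition is the central step.

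\begin{proposition}\label{key}
Let $q$ be optimal and $a>0$. An equivariant family of vertex-disjoint lines in $\Gamma_a(q)$, possibly using additional randomness, almost surely has at most one member.
\end{proposition}
\begin{proof}
Suppose not.

\emph{Step 1: junctions.} Orient the lines of the family by independent fair coins, and let $x(y)$ be the successor of a blue vertex $y$. For large $R$, the pairs $\{y,y'\}$ of blue vertices on different lines with
$$d(y,y'),\ d(y,x(y)),\ d(y',x(y'))\le R$$
have positive intensity. Give them independent uniform labels, and keep each pair whose label exceeds those of the finitely many other pairs it meets. We obtain a family $\cJ$ of disjoint pairs, called \emph{junctions}, with $\nu=\av\cJ\in(0,\infty)$. Let $Y$ be the union of these pairs. By mass transport, no line has a first or last point in $Y$, and passing to the next point of $Y$ on the line preserves intensities.

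\emph{Step 2: moves.} If $X_i$ lies on one of the lines, with predecessor $y^-$ and successor $y^+$, put
\begin{equation}\label{kappa}
\Phi_i=c(\cdot,y^+)-c(\cdot,y^-),\qquad\kappa_i=\Phi_i(X_i')-\Phi_i(X_i).
\end{equation}
Otherwise put $\Phi_i=0$. By Lemma \ref{twist} and \eqref{generic}, in the first case $\nabla\Phi_i(X_i)\cdot W_i\ne0$ almost surely.

Proportions will be measured by intensity. Choose the partition so fine that $x(y)$ is one of the $X_i$ for all but a proportion $1/100$ of $Y$. Then choose $b>0$ so that $|\nabla\Phi_i(X_i)\cdot W_i|>2b$ for all but a further proportion $1/100$. Fix $\epsilon>0$ with
\begin{equation}\label{eps}
2|I_0|\epsilon/a<b\nu/4800,
\end{equation}
and take the moves of Lemma \ref{moves} for $\EE[q\mid\xi]$. Call $y\in Y$ \emph{active} if $x(y)=X_i$ with $|\kappa_i|\ge b\delta$. For small $\delta$, all but a proportion $1/40$ of $Y$ is active. Fix such a $\delta$. Below, error terms refer to $t\to0$.

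\emph{Step 3: the graph.} Take two copies $(z^1,S^1)$ and $(z^2,S^2)$ of $(z^t,S)$, conditionally independent of each other and of all previous data given $z$. Independently of everything, select each junction with probability $\rho=t/40$. The points of the selected junctions cut the lines meeting $Y$ into finite oriented \emph{segments}, of intensity $2\rho\nu$. Call a segment \emph{good} if it contains some $X_i$ with $|\kappa_i|\ge b\delta$ and $i\in S^1\triangle S^2$.

Consider the segment starting at a selected $y_0\in Y$. Let $y_1,y_2,\dots$ be the next points of $Y$ on its line and $k=\lceil4/t\rceil$. The segment is good unless one of the following happens.
\begin{itemize}
\item One of $y_1,\dots,y_{k-1}$ is selected. None of them shares a junction with $y_0$, so this has probability at most $k\rho$.
\item More than half of $y_0,\dots,y_{k-1}$ are inactive. By Markov's inequality this concerns a proportion at most $1/20$.
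\item At least half of them are active, but none of the corresponding indices lies in $S^1\triangle S^2$. This has probability at most $(1-2p_t(1-p_t))^{k/2}$.
\end{itemize}
The sum of these bounds tends to $1/10+1/20+e^{-4}<1/4$.

Let $V$ be the set of selected junctions and $E$ the set of good segments, each joining the junctions at its two ends. Degrees are at most four, $\av V=\rho\nu$, and $\av E\ge\frac32\rho\nu$ for small $t$. Put
$$\zeta_e=\sum_{i:\,X_i\in e}\kappa_i\big(1_{S^1}(i)-1_{S^2}(i)\big).$$
Let $\cF$ be generated by $z$, the oriented lines, $\cJ$, $V$ and $S^1\triangle S^2$. Given $\cF$, the nonzero differences $1_{S^1}(i)-1_{S^2}(i)$ are independent fair signs. Also $\EE\sup_{A_i}|\Phi_i|<\infty$, by \eqref{growth} and because $q\ge a$ on the lines. So Lemma \ref{noise} applies to $\zeta/(b\delta)$, and every bounded equivariant $f$ satisfies
\begin{equation}\label{lower}
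\av{|\nabla f-\zeta|}_E\ge b\nu\delta t/4800 .
\end{equation}

\emph{Step 4: the potentials.} For $j=1,2$ let $\xi^j$ be the pair encoded by $z^j$, and let $x^j$ be the position in $\xi^j$ of the red atom $x$. Put
$$h_n(y)=\psi_n(y,\xi^1)-\psi_n(y,\xi^2),\qquad f_n(\{y,y'\})=\tfrac12\big(h_n(y)+h_n(y')\big).$$
Let $\mathcal R_n$ be the intensity of $\sum_{j}r_n^{\xi^j}(x^j,y)$ over the edges $(x,y)$ of the lines. These edges carry mass at least $a$, so \eqref{gap} and \eqref{carried} give
\begin{equation}\label{Rn}
\mathcal R_n\le\frac2a\big(|I_0|\epsilon\delta t+o(t)+2^{-n}\big).
\end{equation}
At a red vertex $x$ of a line we have
\begin{multline*}
\psi_n(y^+,\xi^j)-\psi_n(y^-,\xi^j)\\
=c(x^j,y^+)-c(x^j,y^-)-r_n^{\xi^j}(x^j,y^+)+r_n^{\xi^j}(x^j,y^-).
\end{multline*}
Subtract the two identities, sum along a segment $e$, and use \eqref{expand}. The increment of $h_n$ along $e$ then differs from $\zeta_e$ by an error whose absolute value has intensity at most $\mathcal R_n+o(t)$. Each junction has at most four edge ends and is selected independently of $h_n$. Hence
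\begin{equation}\label{upper}
\av{|\nabla f_n-\zeta|}_E\le\mathcal R_n+o(t)+2\rho\,\av{|h_n(y)-h_n(y')|}_\cJ .
\end{equation}
The terms $o(t)$ do not depend on $n$.

It remains to bound the last term. For a junction put $\beta_n^j=\psi_n(y',\xi^j)-\psi_n(y,\xi^j)$, and let $K=\vartheta(2R+1)$. With $x=x(y)$, the inequality $r_n^{\xi^j}(x^j,y')\ge0$ gives
$$\beta_n^j\le K+r_n^{\xi^j}(x^j,y).$$
The analogous bound holds for $-\beta_n^j$. So truncating the $\beta_n^j$ to $[-K,K]$ causes an error of intensity at most $\mathcal R_n$. By Proposition \ref{dual}, $\beta_n^j$ converges as $n\to\infty$, and the array of limits over all blue pairs is a fixed measurable function of $\xi^j$. By Lemma \ref{joining}(iii), the difference of the limits for $j=1,2$ tends to zero in probability as $t\to0$. Bounded convergence now gives
$$\limsup_n\av{|h_n(y)-h_n(y')|}_\cJ=o(1).$$

Combine this with \eqref{lower}, \eqref{Rn} and \eqref{upper}. Let $n\to\infty$, divide by $\delta t$, and let $t\to0$. We obtain $b\nu/4800\le2|I_0|\epsilon/a$, contradicting \eqref{eps}.
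\end{proof}

Next we remove the disjointness assumption.

\begin{lemma}\label{one}
Let $q$ be optimal. Every equivariant subgraph $H$ of $\Gamma_a(q)$ satisfies $\av{\deg_H-2}\le0$. Almost surely $q$ has at most one line.
\end{lemma}
\begin{proof}
Suppose that $\av{\deg_H-2}>0$, that is, the edges of $H$ have larger intensity than its vertices. For large $K$ this remains true after deleting the edges at vertices of degree above $K$. Now repeatedly remove all vertices of degree at most one. Each round removes at least as many vertices as edges. In the limit we get a forest with degrees in $[2,K]$, in which vertices of degree at least three have positive intensity.

At a vertex $u$ of this forest, consider the law which picks each pair of incident edges with probability $1/(K(\deg u-1))$, and no edge otherwise. It picks any given edge with probability $1/K$. So these laws are the local marginals of a unique Markov field on each tree. Sampling independently on different trees gives an equivariant family of disjoint lines.

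By mass transport, no tree has exactly one vertex of degree at least three. Take two such vertices which are joined by a path with interior degrees two. With positive probability this path is unused while both of its ends lie on lines. These lines are different, contradicting Proposition \ref{key}.

Finally, apply the first claim to the union of all lines in $\Gamma_a(q)$. All its degrees must equal two, so the lines are disjoint and there is at most one. Since $a$ is arbitrary, the second claim follows.
\end{proof}

\begin{lemma}\label{deg}
Let $q$ be optimal and let $F$ be an equivariant set of edges of $\Gamma(q)$. Assume that removing any edge from $F$ splits its component into two trees whose vertices each have infinite total mass. Then all vertices of $F$ have degree two.
\end{lemma}
\begin{proof}
There are no leaves. If some degree exceeds two, then for some $\epsilon>0$ the set $T$ of vertices with degree at least three and mass at least $\epsilon$ has positive finite intensity. Every branch at a vertex $u\in T$ contains a point of $T$. Otherwise, let the vertices of each branch without such a point send their mass to $u$. The mass sent has finite intensity, while $u$ receives infinite mass.

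Let $H_a$ consist of $T$ and all paths in $F\cap\Gamma_a(q)$ between points of $T$. Its vertices outside $T$ have degree at least two, and each $u\in T$ has degree at least three once $a$ is small. By Fatou's lemma, $\av{\deg_{H_a}-2}>0$ for small $a$. After dropping isolated vertices, this contradicts Lemma \ref{one}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
For optimal $q$ let $\ell(q)$ be the edge set of its line, or $\emptyset$ if it has none. If $q$ enters a convex combination of optimal couplings with positive weight, then a line of $q$ is the line of the combination.

Let $q,q'$ be optimal, $v=q-q'$ and $\bar q=(q+q')/2$. By Lemma \ref{forest}, $v$ lives on the set $F=\{e:v(e)\ne0\}\subset\Gamma(\bar q)$, and it sums to zero at each vertex. Suppose that removing $e\in F$ leaves a tree of finite mass. Summing $v$ at its red vertices and subtracting the sum at its blue vertices gives $v(e)=0$, which is false. So Lemma \ref{deg} applies. Thus $F$ is a union of bi-infinite paths, on each of which $|v|$ is constant. Hence $F\subset\ell(\bar q)$.

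Among optimal factor couplings choose $q_k$ such that $\P(\ell(q_k)\ne\emptyset)$ tends to its supremum. Then $q_*=\sum_{k\geq1}2^{-k}q_k$ attains the supremum. Put $\ell=\ell(q_*)$. Averaging with $q_*$ shows that $\ell(q)\subset\ell$ for every optimal factor $q$. For a general optimal $q$, average two copies which are conditionally independent given $\xi$. By Lemma \ref{one}, $\ell(q)$ takes at most one nonempty value given $\xi$. That value is a line of $\EE[q\mid\xi]$, so again $\ell(q)\subset\ell$. This proves the first assertion.

If $\ell=\emptyset$ almost surely, then $q_*$ is the only optimal coupling. Otherwise, alternately add and subtract $\inf_{e\in\ell}q_*(e)$ along $\ell$, choosing between the two patterns by a fair coin. The result has conditional mean $q_*$, so it is a second optimal coupling.

For $\lambda$ without atoms, the map is given by Lemma \ref{forest}. For point processes, let $F$ be the set of edges where $q_*$ is not an integer. It has no leaves, and every vertex has mass at least one. By Lemma \ref{deg}, $F$ is a union of bi-infinite paths. As $\lambda$ is simple, $q_*$ alternates on each of them between two values $s$ and $1-s$ in $(0,1)$. Thus $F=\ell$. If this set is empty, every red point has a single partner.
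\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonam}]
Suppose that $\P(\ell\ne\emptyset)>0$ and condition on this invariant event. Choose a vertex $v_{\rm id}$ of $\ell$ measurably, and put $v_g(\omega)=g\,v_{\rm id}(\theta_g^{-1}\omega)$. Let $\pi_g^k(h)$ be the proportion of the $2k+1$ vertices within $k$ steps of $v_g$ along $\ell$ that lie in $hB_0$. Since $v_g$ and $v_{\rm id}$ are on the same path, $\|\pi_g^k-\pi_{\rm id}^k\|_1\to0$ almost surely. Moreover $\EE\pi_g^k=g_*\EE\pi_{\rm id}^k$. So the probability measures $\EE\pi^k_{\rm id}$ on $G$ are asymptotically invariant, which is Reiter's condition for amenability.
\end{proof}

\section{Point processes with deletable points}\label{s:del}

This section proves Theorem \ref{thm:del}. Assume its hypotheses, and suppose that $\P(\ell\ne\emptyset)>0$. Then $G$ is amenable by Theorem \ref{thm:nonam}. We will show that moving one point of $\ell$ shifts the potential on one half of $\ell$ against the other half, whereas deletability forces the effect of the move to vanish far away.

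\subsection{Choice of the moves}
On $\ell$ the coupling $q_*$ alternates between $s$ and $1-s$, where $0<s\le\frac12$. Let $q$ equal $\frac12$ on $\ell$ and $q_*$ elsewhere. On the invariant event $\{s\ge1/k\}$, both $q_*\pm(q-q_*)/k$ are couplings. So $q$ and $q_*$ have the same mean cost on this event. Letting $k\to\infty$ shows that $q$ is optimal.

Take $a=1$ and use the second part of Lemma \ref{moves}. Define $\kappa_i$ by \eqref{kappa}; its absolute value does not depend on the orientation of $\ell$. As in Step 2 above, we can fix the partition, $\delta$, an index $i\in I_0$ and $b>0$ such that, with positive probability, $X_i$ lies on $\ell$ and $|\kappa_i|\ge b$. By \eqref{carried},
\begin{equation}\label{free}
\CC(q^t)=\cc+o(t).
\end{equation}
Write $\xi'=\xi\circ\tau_i$. Let $\xi[w]$ be $\xi$ with $X_i$ moved to $X_i+\delta w$, provided that $i$ is occupied and this point lies in $A_i$. Otherwise let $\xi[w]=\xi$. On $\cA_i$ we have $\xi'=\xi[W_i]$.

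\subsection{Potentials obtained by deleting a point}
For $L>0$ and bounded $B$, let $H_B(\xi)$ be the least cost of a partial matching of the red and blue points in $B$, where each unmatched point costs $L$. Points are counted with multiplicity. The dual linear program maximizes $\sum\varphi(x)+\sum\psi(y)$ subject to $\varphi,\psi\le L$ and $\varphi(x)+\psi(y)\le c(x,y)$. In an assignment problem, the marginal contributions of all members of one side are attained simultaneously by a dual optimizer \cite{Dem,Leo}. Applied to the values $(2L-c)^+$, this says that
$$\varphi_B(x)=H_B(\xi)-H_B(\xi-x),\qquad \psi_B(y)=L\wedge\min_{x\in B\text{ red}}\big(c(x,y)-\varphi_B(x)\big)$$
is a dual optimizer. Both functions take values in $[-L,L]$. Extend them by zero outside $B$.

Given $n$, take $L\ge\|\varphi_n\|_\infty\vee\|\psi_n\|_\infty$ and $B=\Lambda B_0$ for a finite set $\Lambda\subset G$. Put
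\begin{gather*}
\varphi_n^*=\frac1{|\Lambda|}\sum_{g\in G}\varphi_{gB},\qquad \psi_n^*=\frac1{|\Lambda|}\sum_{g\in G}\psi_{gB},\\
\Delta_n(\xi,w)=\frac1{|\Lambda|}\sum_{g\in G}\big(H_{gB}(\xi[w])-H_{gB}(\xi)\big).
\end{gather*}
For red $u\notin A_i$ we then have the identity
\begin{equation}\label{recip}
h_n(u):=\varphi_n^*(u,\xi[W_i])-\varphi_n^*(u,\xi)=\Delta_n(\xi,W_i)-\Delta_n(\xi-u,W_i).
\end{equation}

If $x\in gB_0$ and $y\in g'B_0$, then
$$\varphi_n^*(x)+\psi_n^*(y)\le c(x,y)+L\,|g\Lambda^{-1}\triangle g'\Lambda^{-1}|/|\Lambda| .$$
The last term is at most $2L$. If $\Lambda^{-1}$ is a sufficiently invariant F\o lner set, it is at most $2^{-n}$ whenever $c(x,y)\le2^{n+1}L$. With this choice,
\begin{equation}\label{feas}
\varphi_n^*(x)+\psi_n^*(y)\le c(x,y)+2^{-n}(1+c(x,y)).
\end{equation}
The pair $(\varphi_n,\psi_n)$ is feasible for the dual of $H_B$. By stationarity and \eqref{value},
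\begin{equation}\label{value2}
\EE\Big[\int_{B_0}\varphi_n^*\,d\lambda+\int_{B_0}\psi_n^*\,d\mu\Big]=\frac{\EE H_B}{|\Lambda|}\ge\cc-2^{-n}.
\end{equation}
Integrating \eqref{feas} against $q$ shows that $\EE H_B/|\Lambda|$ is bounded in $n$. It also shows that the slack in \eqref{feas} has summable mean, so $\varphi_n^*+\psi_n^*\to c$ almost surely on the edges of $q$. For two edges $(x,y)$ and $(x',y')$, the bounds \eqref{feas} at $(x,y')$ and $(x',y)$ then show that $\varphi_n^*(x)+\psi_n^*(y')$ is bounded in $n$.

An optimal partial matching for $\xi$ can also be used for $\xi[w]$. By \eqref{growth} and stationarity, this gives $\EE\Delta_n(\xi,W_i)^+\le C(1+\EE H_B/|\Lambda|)$.

Now apply Lemma \ref{komlos}. Passing to convex combinations preserves \eqref{recip}, \eqref{feas} and the lower bound in \eqref{value2}. So we may assume that almost surely
$$r^\xi(x,y)=\lim_n\big(c(x,y)-\varphi_n^*(x,\xi)-\psi_n^*(y,\xi)\big)\in[0,\infty)$$
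exists for all red $x$ and blue $y$, and that $\Delta_n(\xi,W_i)\to\Delta(\xi,W_i)\in[-\infty,\infty)$. On $\cA_i$ the measure preserving map $\tau_i$ reverses the sign of $\Delta_n$, so $\Delta$ is finite there.

\subsection{The effect of one move}

\begin{lemma}\label{step}
Almost surely on $\cA_i$, if $X_i$ lies on $\ell$ strictly between two red vertices $x$ and $x'$, then $|h_n(x)-h_n(x')|\to|\kappa_i|$.
\end{lemma}
\begin{proof}
By \eqref{feas}, \eqref{value2}, Fatou's lemma and \eqref{free}, for every $g\in G$
$$\EE\int_{M\times gB_0}r^{\xi^t}\,dq^t\le\CC(q^t)-\cc=o(t).$$
Since $\P(i\in S)\sim t$, the conditional mean of this integral given $i\in S$ tends to zero. Label the points by means of $\eta$, and apply Lemma \ref{joining}(iii) to the array of values of $r$. It follows that $r^{\xi'}$ vanishes on all edges of $q$, once $X_i$ is replaced by $X_i'$. Also $r^\xi$ vanishes on the edges of $q$.

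Hence, for both $\xi$ and $\xi'$, the limit of $\varphi_n^*(x)-\varphi_n^*(x')$ is the alternating sum of the costs along $\ell$ between $x$ and $x'$. The two sums differ by $\pm\kappa_i$.
\end{proof}

Choose $R$ so that the following event $\cG$ has probability $p>0$: the point $X_i$ lies on $\ell$, $|\kappa_i|\ge b$, and some red $u$ within distance $R$ of $A_i$ satisfies $\varrho(u,\xi-u)\le R$. Whenever such a $u$ exists, choose one as a measurable function of $\xi$. Let $\cG_g,x_g,u_g,h_{n,g}$ be the translates of $\cG,X_i,u,h_n$ by $g\in G$.

\begin{lemma}\label{decay}
As $g$ leaves all finite sets, $1_{\cG\cap\cG_g}\limsup_n|h_n(x_g)|\to0$ in probability.
\end{lemma}
\begin{proof}
By the definition of $\varrho$, the law of $(\xi-u_g,W_i)$ on $\cG_g$ is bounded by a constant times the law of $(\xi,W_i)$, uniformly in $g$. In particular, $\Delta_n$ converges there. Lemma \ref{lusin}, applied to $\Delta$ with values in $[-\infty,\infty]$, and the finiteness of $\Delta$ on $\cG\subset\cA_i$ show that
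$$\Delta(\xi,W_i)-\Delta(\xi-u_g,W_i)\to0\quad\text{in probability on }\cG\cap\cG_g .$$
By \eqref{recip}, this is the claim with $u_g$ in place of $x_g$.

Consider the finite array of limits of $\varphi_n^*(v)-\varphi_n^*(v')$, for red $v,v'$ within distance $R$ of $gA_i$. It is a fixed measurable function of $g^{-1}\xi$. The pairs $g^{-1}\xi$ and $g^{-1}\xi'$ both have law $\PP$ and agree on larger and larger balls. By Lemma \ref{lusin}, $\lim_n(h_n(x_g)-h_n(u_g))\to0$ in probability on $\cG\cap\cG_g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:del}]
Fix $N\ge3/p$. By Lemma \ref{decay} and stationarity, there are distinct $g_1,\dots,g_N$ such that, with probability greater than $1-1/N$,
$$\limsup_n|h_{n,g_j}(x_{g_k})|<b/2\quad\text{whenever $j\ne k$ and $\cG_{g_j}\cap\cG_{g_k}$ occurs.}$$
The expected number of events $\cG_{g_j}$ that occur is at least three. So at least three of them occur with probability at least $1/N$. Of three points $x_{g_j}$ on the path $\ell$, one lies between the other two. For this point, Lemma \ref{step} contradicts the displayed bound. Hence $\ell=\emptyset$ almost surely, and Theorem \ref{thm:line} gives all the assertions.
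\end{proof}

\section{Examples}\label{s:ex}

\begin{example}[The line can occur]\label{ex:line}
Let $M=\R$, $G=\Z$, $c(x,y)=|x-y|^2$ and $\mu=\sum_k\delta_k$. Let $\lambda$ have unit atoms at $x_k=k+\frac12+V_k$, where the $V_k$ are independent and uniform on $[-\frac14,\frac14]$. An optimal factor coupling is monotone. By ergodicity, it is therefore a fixed convex combination of the matchings $x_k\mapsto k+j$ for two consecutive integers $j$. The matching with index $j$ has cost $(j-\frac12)^2+\EE V_0^2$. So both $j=0$ and $j=1$ are optimal, and $\ell$ passes through all the points. Thus neither non-amenability in Theorem \ref{thm:nonam} nor deletability in Theorem \ref{thm:del} can be omitted.
\end{example}

\begin{example}[Gibbs and Cox processes]
Let $\mu$ be a point process and $\lambda$ a simple point process. If $C^!\ll m\otimes\PP$, then $\lambda$ is conditionally absolutely continuous and all its points are deletable. By the Mecke and Georgii--Nguyen--Zessin formulas, this holds if, given $\mu$, the process $\lambda$ is a Cox process with absolutely continuous directing measure or a Gibbs process with reference measure $m$. Hard cores, interactions between the two colours and phase transitions are all allowed. Theorem \ref{thm:del} gives uniqueness whenever the cost is finite.
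\end{example}

\begin{example}[Non-amenable groups]
Theorem \ref{thm:nonam} applies if $\lambda$ is a compound Poisson process and $\mu$ is any independent equivariant random measure at finite cost. It also applies if $\mu$ is purely atomic and $\lambda$ is obtained by displacing its atoms independently, with an invariant absolutely continuous kernel of bounded mean cost. In this case $\cc<\infty$ is automatic.
\end{example}

\begin{example}[Rigid processes]
Given the points of the Ginibre process outside a disc, the number of points inside is determined and their positions have a density \cite{GP}. So Theorem \ref{thm:line} applies to this process and any independent $\mu$ at finite cost, but Theorem \ref{thm:del} does not. Here we know that optimal couplings differ along at most one path, and we do not decide whether that path occurs. The same question remains open for atoms of general mass when $G$ is amenable.
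\end{example}

\begin{thebibliography}{99}
\bibitem{Ald} D. Aldous, The $\zeta(2)$ limit in the random assignment problem, \emph{Random Structures Algorithms} 18 (2001).
\bibitem{AL} D. Aldous and R. Lyons, Processes on unimodular random networks, \emph{Electron. J. Probab.} 12 (2007).
\bibitem{DS} F. Delbaen and W. Schachermayer, A general version of the fundamental theorem of asset pricing, \emph{Math. Ann.} 300 (1994).
\bibitem{Dem} G. Demange, Strategyproofness in the assignment market game, preprint, \'Ecole Polytechnique, 1982.
\bibitem{ELMP} N. Enriquez, M. Liu, L. M\'enard and V. Perchet, Optimal unimodular matching, arXiv:2407.03141.
\bibitem{GP} S. Ghosh and Y. Peres, Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues, \emph{Duke Math. J.} 166 (2017).
\bibitem{HJW} A. E. Holroyd, S. Janson and J. W\"astlund, Minimal matchings of point processes, arXiv:2012.07129.
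\bibitem{HSoo} A. E. Holroyd and T. Soo, Insertion and deletion tolerance of point processes, \emph{Electron. J. Probab.} 18 (2013).
\bibitem{Hue} M. Huesmann, Optimal transport between random measures, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016); arXiv:1206.3672.
\bibitem{HM} M. Huesmann and B. M\"uller, Transportation of random measures not charging small sets, arXiv:2303.00504.
\bibitem{HS} M. Huesmann and K.-T. Sturm, Optimal transport from Lebesgue to Poisson, \emph{Ann. Probab.} 41 (2013).
\bibitem{HW} M. Huesmann and A. Wachtel, Asymptotic transportation cost of the optimal matching subject to different boundary conditions, arXiv:2611.17066.
\bibitem{KL} M. Kang and M. Liu, Disordered monomer-dimer ground states on bipartite graphs, arXiv:2612.23299.
\bibitem{KR} K. Krishnan and G. Ray, Uniqueness and CLT for the ground state of the disordered monomer-dimer model on $\Z^d$, arXiv:2406.13089.
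\bibitem{LY} R. Lachi\`eze-Rey and D. Yogeshwaran, Hyperuniformity and optimal transport of point processes, arXiv:2402.13705.
\bibitem{Leo} H. B. Leonard, Elicitation of honest preferences for the assignment of individuals to positions, \emph{J. Polit. Econ.} 91 (1983).
\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015).
\bibitem{Sim} B. Simon, A canonical decomposition for quadratic forms with applications to monotone convergence theorems, \emph{J. Funct. Anal.} 28 (1978).
\bibitem{SY} Y. Spinka and O. Yakir, Optimal factor matchings for point processes on non-amenable unimodular graphs, arXiv:2601.08983.
\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}

\end{document}
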